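# Stability of well-posed vector optimization problems: a pointwise proof

Claude

*Autonomous unpublished manuscript*

We give short proofs of the two main stability theorems of Bednarczuk 1994. They concern a vector optimization problem whose ordering cone $\mathcal K$ has nonempty interior and whose minimal values are $(-\mathcal K)$-upper Hausdorff continuous in a parameter. If the problem is well-posed, the objective continuous and the feasible set upper continuous, then the solution set is upper continuous. If the problem is weakly well-posed, the objective uniformly continuous and the feasible set upper Hausdorff continuous, then the solution set is upper Hausdorff continuous. Both theorems are obtained from one chain of two inequalities. The objective need only be $\mathcal K$-lower continuous at the unperturbed feasible points, uniformly so in the second theorem.

## 1. Introduction

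A problem is well-posed when its approximate solutions lie near its exact solutions. It is stable when the solutions of perturbed problems do so. For vector optimization without compactness assumptions, the passage from the first property to the second is made in Theorems 6.1 and 6.3 of Bednarczuk 1994, the main results of that paper. For the scalar theory see Bednarczuk, Penot 1992A, 1992B, and for later developments Bednarczuk 2007.

The obstacle is that a perturbed solution $x$ may be infeasible for the original problem, in which case well-posedness says nothing about it. The original proofs handle this by separating nested enlargements of a level set, with a different construction for each theorem. Here $x$ is simply exchanged for a nearby feasible point $a$. Since $a$ is almost as good as $x$, and $x$ is almost as good as some minimal value, $a$ is an approximate solution of the original problem. Well-posedness then locates $a$, and with it $x$.

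The exchange is a classical device for scalar optimal *values*. It underlies the usual proof of semicontinuity of marginal functions (Berge 1963), and it appears in uniform form in Theorem 3.1 of Reem, Reich, De Pierro 2020. We observe that it gives both theorems on vector *solutions* directly. Our comparison is with the proofs in Bednarczuk 1994. We know of no simpler ones, but have not been able to consult the texts of Bednarczuk, Penot 1992A, 1992B or Bednarczuk 2007.

Throughout, $X$ and $U$ are topological spaces and $Y$ is a real topological vector space. The cone $\mathcal K\subset Y$ is closed, convex and pointed, with $\operatorname{int}\mathcal K\ne\emptyset$, and $y\preceq z$ means $z-y\in\mathcal K$. Given $f:X\to Y$ and $\mathcal R:U\rightrightarrows X$, consider the problems

$$P(u)\qquad \mathcal K\text{-minimize } f \text{ on } \mathcal R(u).$$

The **solution multifunction** and the **performance multifunction** are

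$$\mathcal S(u)=\{x\in\mathcal R(u)\mid f(x)-f(z)\notin\mathcal K\setminus\{0\}\ \text{ for all } z\in\mathcal R(u)\},\qquad \mathcal P(u)=f(\mathcal S(u)).$$

We fix $u_0\in U$ and write $(P)=P(u_0)$, $A_0=\mathcal R(u_0)$ and $Min=\mathcal P(u_0)$.

## 2. Definitions and preliminary results

Neighbourhoods need not be open. "For $u$ near $u_0$" means for all $u$ in some neighbourhood of $u_0$.

A multifunction $F$ is **upper continuous** at $u_0$ if every open set containing $F(u_0)$ contains $F(u)$ for $u$ near $u_0$. Suppose that its values lie in a topological vector space with a cone $\mathcal C$. Then $F$ is **$\mathcal C$-upper Hausdorff continuous** at $u_0$ if, for each 0-neighbourhood $W$,

$$F(u)\subset F(u_0)+W+\mathcal C\quad\text{for } u \text{ near } u_0 .$$

When $\mathcal C=\{0\}$ the prefix is omitted.

The function $f$ is **$\mathcal K$-lower continuous** at $a$ if for each 0-neighbourhood $W$ in $Y$ there is a neighbourhood $N_a$ of $a$ in $X$ with $f(N_a)\subset f(a)+W+\mathcal K$. When $X$ is a topological vector space, this holds **uniformly on $A_0$** if one can take $N_a=a+N$ for all $a\in A_0$, with a 0-neighbourhood $N$ depending only on $W$. Continuity implies the first property, and uniform continuity implies the second.

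The approximate solutions of $(P)$ are given by the multifunction $\Pi:\mathcal K\rightrightarrows X$,

$$\Pi(\varepsilon)=\{a\in A_0\mid f(a)\preceq\eta+\varepsilon\ \text{ for some }\eta\in Min\}.$$

If $a\in A_0$ and $f(a)\preceq\eta\in Min$, then $f(a)=\eta$. Hence $\Pi(0)=\mathcal S(u_0)$.

DEFINITION 2.1 (Bednarczuk 1994) *Let $Min\neq\emptyset$. The problem $(P)$ is* **well-posed** *if $\Pi$ is upper continuous at $0$. When $X$ is a topological vector space, $(P)$ is* **weakly well-posed** *if $\Pi$ is upper Hausdorff continuous at $0$.*

We use two standard facts, which also enter the original proofs. First, every 0-neighbourhood in $Y$ contains $2e$ for some $e\in\operatorname{int}\mathcal K$: take a small positive multiple of any interior point. Second, for $e\in\operatorname{int}\mathcal K$ the sets $e-\mathcal K$ and $\mathcal K-e$ are 0-neighbourhoods. In particular, if $f$ is $\mathcal K$-lower continuous at $a$, the choice $W=\mathcal K-e$ gives

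$$f(a)\preceq f(x)+e \tag{$*$}$$

for all $x$ in a neighbourhood of $a$.

## 3. Stability results

Both theorems rest on the following observation.

LEMMA 3.1 *Let $\mathcal P$ be $(-\mathcal K)$-upper Hausdorff continuous at $u_0$, and let $e\in\operatorname{int}\mathcal K$. Then, for $u$ near $u_0$, whenever $x\in\mathcal S(u)$ and $a\in A_0$ satisfy $(*)$, we have $a\in\Pi(2e)$.*

PROOF. For $u$ near $u_0$ we have $\mathcal P(u)\subset Min+(e-\mathcal K)-\mathcal K=Min+e-\mathcal K$. Since $f(x)\in\mathcal P(u)$, there is $\eta\in Min$ with

$$f(a)\preceq f(x)+e\preceq\eta+2e .\qquad\blacksquare$$

The first theorem contains Theorem 6.1 of Bednarczuk 1994, where $f$ is required to be continuous on $X$.

THEOREM 3.2 *Suppose that*

- *$f$ is $\mathcal K$-lower continuous at each point of $A_0$,*
- *$\mathcal R$ is upper continuous at $u_0$,*
- *$(P)$ is well-posed,*
- *$\mathcal P$ is $(-\mathcal K)$-upper Hausdorff continuous at $u_0$.*

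*Then $\mathcal S$ is upper continuous at $u_0$.*

PROOF. Let $Q\supset\mathcal S(u_0)$ be open. Well-posedness gives $e\in\operatorname{int}\mathcal K$ with $\Pi(2e)\subset Q$. For each $a\in A_0$ choose an open neighbourhood $N_a$ of $a$ on which $(*)$ holds, taking $N_a\subset Q$ if $a\in Q$.

For $u$ near $u_0$ the open set $\bigcup_{a\in A_0}N_a$ contains $\mathcal R(u)$, so each $x\in\mathcal S(u)$ lies in some $N_a$. By Lemma 3.1, $a\in\Pi(2e)\subset Q$. Hence $x\in N_a\subset Q$. ■

Taking the sets $N_a$ to be translates of one 0-neighbourhood gives the second theorem. It contains Theorem 6.3 of Bednarczuk 1994, where $f$ is required to be uniformly continuous on $X$.

THEOREM 3.3 *Let $X$ be a topological vector space. Suppose that*

- *$f$ is $\mathcal K$-lower continuous uniformly on $A_0$,*
- *$\mathcal R$ is upper Hausdorff continuous at $u_0$,*
- *$(P)$ is weakly well-posed,*
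- *$\mathcal P$ is $(-\mathcal K)$-upper Hausdorff continuous at $u_0$.*

*Then $\mathcal S$ is upper Hausdorff continuous at $u_0$.*

PROOF. Given a 0-neighbourhood $W$ in $X$, take a 0-neighbourhood $V$ with $V+V\subset W$. Weak well-posedness gives $e\in\operatorname{int}\mathcal K$ with $\Pi(2e)\subset\mathcal S(u_0)+V$. Choose a 0-neighbourhood $N\subset V$ such that $(*)$ holds for all $a\in A_0$ and $x\in a+N$.

For $u$ near $u_0$ the set $A_0+N$ contains $\mathcal R(u)$, so each $x\in\mathcal S(u)$ lies in $a+N$ for some $a\in A_0$. By Lemma 3.1, $a\in\Pi(2e)$. Hence $x\in\mathcal S(u_0)+V+N\subset\mathcal S(u_0)+W$. ■

This completes the proof of both main results.

REMARK 3.4 *The original proofs work with the sets $\mathcal L(O)=Min+O-\mathcal K$ for successively smaller 0-neighbourhoods. Their central step is to enlarge $X\setminus f^{-1}(\mathcal L(\bar O))$ without meeting $f^{-1}(\mathcal L(\bar O_1))$. In Theorem 6.1 this takes an estimate of the closure of $\mathcal L(\bar O_1)$. In Theorem 6.3 it takes a separate calculation with images, preimages and sums of complements. That step is absent above. Because each $x$ is paired with a point $a$, transitivity of $\preceq$ suffices in both cases.*

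## 4. Stability under the containment property

Bednarczuk 1994 also gives variants with no assumption on $\mathcal P$, using a theorem on minimal points quoted there without proof (Theorem 6.4). The argument of Section 3 yields two of them, Theorems 6.5 and 6.7, without that theorem.

The set $f(A_0)$ has the **containment property** (CP) if for each 0-neighbourhood $W$ in $Y$ there is a 0-neighbourhood $V$ such that

$$y+V\subset Min+\mathcal K\quad\text{for all } y\in f(A_0)\setminus(Min+W).$$

The multifunction $\mathcal{FR}(u)=f(\mathcal R(u))$ is **sup-lower continuous at $u_0$, uniformly on $Min$,** if for each 0-neighbourhood $W$ in $Y$ and for $u$ near $u_0$, the set $\mathcal{FR}(u)$ meets $\eta+W-\mathcal K$ for all $\eta\in Min$.

The next lemma replaces Lemma 3.1. It follows the idea behind Bednarczuk's use of (CP): a value dominated with a fixed margin stays dominated after a small perturbation.

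LEMMA 4.1 *Let (CP) hold for $f(A_0)$, and let $\mathcal{FR}$ be sup-lower continuous at $u_0$, uniformly on $Min$. For each $e\in\operatorname{int}\mathcal K$ there is $d\in\operatorname{int}\mathcal K$ such that, for $u$ near $u_0$, whenever $x\in\mathcal S(u)$ and $a\in A_0$ satisfy $f(a)\preceq f(x)+d$, we have $a\in\Pi(2e)$.*

PROOF. The case $Y=\{0\}$ is trivial. Otherwise $0\notin\operatorname{int}\mathcal K$, because $\mathcal K$ is pointed. Let $V$ be given by (CP) for $W=2e-\mathcal K$, and choose $d\in\operatorname{int}\mathcal K$ with $-3d\in V$. For $u$ near $u_0$, every $\eta\in Min$ admits $z\in\mathcal R(u)$ with $f(z)\preceq\eta+d$.

If $a\notin\Pi(2e)$, then $f(a)\notin Min+W$, and (CP) gives $\eta\in Min$ with $\eta\preceq f(a)-3d$. For the corresponding $z$,

$$f(z)+d\preceq\eta+2d\preceq f(a)-d\preceq f(x).$$

Thus $f(x)-f(z)\in d+\mathcal K\subset\operatorname{int}\mathcal K\subset\mathcal K\setminus\{0\}$, which contradicts $x\in\mathcal S(u)$. ■

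THEOREM 4.2 *Theorems 3.2 and 3.3 remain true if the assumption on $\mathcal P$ is replaced by the following two:*

- *(CP) holds for $f(A_0)$,*
- *$\mathcal{FR}$ is sup-lower continuous at $u_0$, uniformly on $Min$.*

PROOF. In each proof, after choosing $e$, take $d$ from Lemma 4.1. Choose $N_a$, respectively $N$, so that $(*)$ holds with $d$ in place of $e$. Then conclude with Lemma 4.1 instead of Lemma 3.1. ■

The first case contains Theorem 6.5 of Bednarczuk 1994, and the second contains Theorem 6.7. In the latter, $f$ is uniformly continuous and $\mathcal R$ is uniformly lower continuous at $u_0$: for each 0-neighbourhood $N$ and for $u$ near $u_0$, the set $\mathcal R(u)$ meets $a+N$ for all $a\in A_0$. Choosing $N$ with $f(a+N)\subset f(a)+W$ for all $a\in A_0$ gives the required property of $\mathcal{FR}$.

## References

BEDNARCZUK E. (1994) An approach to well-posedness in vector optimization: consequences to stability, *Control and Cybernetics* **23**, no. 1/2, pp. 107–122.

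BEDNARCZUK E. (2007) Stability analysis for parametric vector optimization problems, *Dissertationes Mathematicae* **442**, pp. 1–126.

BEDNARCZUK E. AND PENOT J.-P. (1992A) On the positions of the notions of well-posed minimization problems, *Bollettino U.M.I.* (7) **6-B**, pp. 665–683.

BEDNARCZUK E. AND PENOT J.-P. (1992B) Metrically well-set minimization problems, *Applied Mathematics and Optimization* **26**, pp. 273–285.

BERGE C. (1963) *Topological Spaces*, Oliver and Boyd, Edinburgh.

REEM D., REICH S. AND DE PIERRO A. (2020) Stability of the optimal values under small perturbations of the constraint set, arXiv:1902.02363v4.
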